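# BitAdamW: A Bandwidth-Optimal Optimizer with Matching Upper and Lower Bounds for Federated Large Models

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAdamW (Liu et al. 2025) is stated to converge at the rate $\mathcal O(\sqrt{L\Delta\sigma_l^2/(SKR\epsilon^2)}+L\Delta/R)$. Here $S$ of $N$ clients take part in each of $R$ rounds, and each draws $K$ stochastic gradients and uploads a full $d$-dimensional vector. We determine the optimal rate when a client may upload only $b$ bits per round. With $\omega=\lceil d/b\rceil$, it is

$$
\Phi=\sqrt{\frac{L\Delta\sigma_l^2}{SKR}}+\left(\frac{\omega L^2\Delta^2\sigma_l^2}{SKR^2}\right)^{1/3}+\frac{L\Delta}{R}\left(1+\frac{\omega\sqrt N}{S}\right).
$$

After one initial pass over the clients, our algorithm `BitAdamW` attains $\Phi$ with no logarithmic factor. It needs only smoothness and bounded variance, and it allows momentum and a small decoupled weight decay. Bandwidth does not enter the leading term. We also prove that, in high dimension, no randomized algorithm beats $\Phi$, whatever local updates and encodings it uses.

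## 1 Introduction

In federated learning (FL) of large models, uploads are a main cost of training. Liu et al. (2025) reduce this cost for AdamW by transmitting only block means of the second moment. Their Theorem 1 assumes smooth clients, bounded variance and bounded gradients, sets $\beta_1=\lambda=0$, and states that

$$
\frac1R\sum_{r<R}\mathbb E\|\nabla f(x^r)\|^2\lesssim\sqrt{\frac{L\Delta\sigma_l^2}{SKR\epsilon^2}}+\frac{L\Delta}{R},\tag{1}
$$

where $\epsilon$ is the AdamW stabilizer. Every selected client still uploads more than $d$ real numbers in every round. We ask how much of this traffic is needed. Shorter messages raise three difficulties:

- **Challenge 1: Noise amplification.** Compressing a stochastic gradient multiplies its variance.
- **Challenge 2: Unbounded range.** Without a heterogeneity bound, a client gradient can be arbitrarily large.
- **Challenge 3: Error accumulation.** Gradient differences are small, but their errors add up over time.

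**Our contributions** are the following.

- **A convergence theorem for $b$-bit messages.** `BitAdamW` attains $\Phi$ without bounded gradients or bounded heterogeneity (Theorem 1). For large $R$ this gives the rate in (1), without $1/\epsilon$, at a compression ratio that grows like $\sqrt R$.
- **A matching lower bound for arbitrary encodings.** Every term of $\Phi$ is necessary (Theorem 2). To our knowledge, earlier lower bounds for compressed smooth nonconvex optimization prescribe the compressor, and this is the first tight bound in bits.
- **A separation between clients with and without memory.** If clients keep nothing between rounds, as in FedAdamW, the leading term must grow by a factor $\sqrt\omega$.

## 2 Related Work

**• Heterogeneous Clients without Compression.** Cheng et al. (2024) obtain $\sqrt{L\Delta\sigma_l^2/(SKR)}+(1+N^{2/3}/S)L\Delta/R$ under arbitrary heterogeneity. With exact gradients, SPIDER (Fang et al. 2018) has a factor $\sqrt N$, which Peng, Tang and Jia (2026) prove necessary for individually smooth components. These results count vectors or oracle calls.

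**• Compressed Nonconvex Optimization.** MARINA (Gorbunov et al. 2021) and DASHA-PP (Tyurin and Richtárik 2023) reach the factor $1+\omega\sqrt N/S$ with exact gradients. Their stochastic versions assume smoothness of the sample losses. Under bounded variance alone, NEOLITHIC (Huang et al. 2022) and EF21-SGDM (Fatkhullin et al. 2023) have a factor of order $\omega$ at full participation, where ours is $1+\omega/\sqrt N$. SCAFCOM (Huang et al. 2024) has a factor of order $\omega N/S$.

For identical clients, Shadowheart SGD (Tyurin et al. 2024) has a computation–communication cross term that corresponds to the second term of $\Phi$. The lower bounds of Huang et al. (2022) and Tyurin et al. (2024) concern zero-respecting methods with a prescribed compressor.

**• Techniques We Build On.** Our algorithm combines:

- quantization as in QSGD (Alistarh et al. 2017);
- difference coding as in DIANA (Mishchenko et al. 2019);
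- modular messages (Lu and De Sa 2020);
- nested and tree-based variance reduction (Zhou et al. 2018; Arora et al. 2023);
- a server-side adaptive step (Reddi et al. 2021).

Our lower bound is a chain argument in the tradition of Carmon et al. (2020) and Arjevani et al. (2023). From Peng, Tang and Jia (2026) we take the use of a radial map with a flat gate, and the idea of spreading a hidden direction weakly over many clients. Lemma 7 is a distributed data-processing inequality of the kind in Braverman et al. (2016), proved by the entropy-power method of Oohama (1998). The new ingredient is a chain that reuses the same $d/2$ coordinates at every stage.

## 3 FL Problem Setup

We minimize

$$
f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi),\qquad x\in\mathbb R^d,
$$

from a point $x^0$ with $f(x^0)-\inf f\le\Delta$.

In each round of a **$b$-bit algorithm**, the server selects $S$ clients and sends them any information it has. Each selected client makes at most $K$ adaptive queries $\nabla F_i(x;\xi)$, each with a fresh sample, and uploads a string of $b$ bits. After $R$ rounds the server outputs $\hat x$.

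Clients know their losses only through these queries. Memory, computation and shared randomness are unrestricted. Clients are **memoryless** if their actions depend only on what the server sends and on the current round's oracle answers.

Define

$$
\nu=\frac{\sigma_l^2R}{SKL\Delta},\qquad q_\star=\max\Big\{\sqrt\nu,\ (\omega\nu)^{1/3},\ 1,\ \frac{\omega\sqrt N}{S}\Big\}.
$$

Then $L\Delta q_\star/R\le\Phi\le4L\Delta q_\star/R$. One can read $q_\star$ as the number of rounds that one accurate gradient step costs. The letters $c,C$ denote positive absolute constants.

## 4 Challenges of Limited Bandwidth in FL

**Challenge 1: Noise Amplification.** Keeping a random $1/\omega$ fraction of the coordinates and rescaling turns the variance $\sigma_l^2/K$ into $\omega\sigma_l^2/K$. Doing so in every round costs a factor $\sqrt\omega$ in the leading term.

**Challenge 2: Unbounded Range.** Smoothness gives $\|\nabla f(x^0)\|^2\le2L\Delta$, but it does not bound $\nabla f_i(x^0)$. No finite message lets the server recover an individual gradient to a fixed accuracy.

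**Challenge 3: Error Accumulation.** The sample losses need not be smooth, so a stochastic gradient difference is noisy even between nearby points. A sum of one-step differences collects all of this noise. One long difference avoids that, but it is large and therefore costly to compress.

## 5 Our Algorithm: BitAdamW

Set

$$
q=\lceil q_\star\rceil,\qquad T=\Big\lfloor\frac{R}{616q}\Big\rfloor,\qquad \delta=\sqrt{L\Delta/T},\qquad\eta=\delta/L.
$$

If $T=0$, the algorithm returns $x^0$. Let $M=2^H$ be the largest power of two not exceeding $\sqrt N$. Write $\bar g_i(x;\tau)$ for the mean of $K\tau$ fresh stochastic gradients, which client $i$ computes in $\tau$ rounds.

### (Q1) How to compress without amplifying noise?

The quantizer $\mathcal Q_k(v)$ has three steps.

1. The server names $k$ uniformly random coordinates. Let $w$ be $v$ restricted to them and multiplied by $d/k$.
2. The client finds the least integer $j\ge0$ with $\varrho:=2^j\delta\ge\|w\|$.
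3. It rounds each entry of $w$, independently and without bias, to an adjacent multiple of $\varrho/(2\sqrt k)$.

If $\|w\|>NR^3\delta$, the quantizer *overflows* and returns zero.

A client averages samples for about as many rounds as it will spend transmitting. For an integer $p\ge1$, the procedure $\mathrm{Diff}(x,x',p)$ sets $\tau=\min\{p,\omega\}$ and $k=\min\{d,b\tau\}$. It calls $\lceil p/\tau\rceil$ independent, uniformly random cohorts of $S$ clients. Each member uploads

$$
\mathcal Q_k\big(\bar g_i(x;\tau)-\bar g_i(x';\tau)\big),
$$

and the procedure returns the mean of the uploads.

### (Q2) How to encode gradients of unbounded size?

Client $i$ stores one vector $h_i$, and the server stores only their mean. The procedure $\mathrm{Pass}(x)$ visits all clients, $S$ at a time. Each computes $\bar g_i=\bar g_i(x;\lceil Sq/N\rceil)$ and then acts as follows.

- **First pass.** The client rounds $\sqrt d\,\bar g_i/\delta$ without bias to an adjacent $z_i\in\mathbb Z^d$ and sets $h_i=\delta z_i/\sqrt d$. It uploads $z_i$ modulo $2NdR^2+1$. The server recovers $\sum_i z_i$ unless $\|\sum_i z_i\|_\infty>NdR^2$, which we also call an overflow.
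- **Later passes.** The client uploads $\mathcal Q_d(\bar g_i-h_i)$ and adds this vector to $h_i$.

The procedure returns the server's value of $\frac1N\sum_i h_i$. The sizes of the individual gradients play no role.

### (Q3) How to keep errors from accumulating?

We arrange the differences on a binary tree, so that each estimate contains at most one difference of each length $2^\ell$. Level $\ell<H$ receives the budget

$$
q_\ell=\big\lceil q\,(2^{\ell/2}+2^{(3\ell-H)/2})\big\rceil.
$$

The first summand controls gradient noise. The second controls the cost of sampling and compressing long differences.

**Algorithm 1: `BitAdamW`.** Set $x_0=x^0$ and $m_{-1}=v_{-1}=0$. For $t=0,\dots,T-1$:

1. If $M$ divides $t$, set $g_t=\mathrm{Pass}(x_t)$. Otherwise let $2^\ell$ be the largest power of two dividing $t$, and set $g_t=g_{t-2^\ell}+\mathrm{Diff}(x_t,x_{t-2^\ell},q_\ell)$.
2. Clip: $\tilde g_t=\delta g_t/\max\{\delta,\|g_t\|\}$.
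3. Set $m_t=\beta_1m_{t-1}+(1-\beta_1)\tilde g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)\tilde g_t\odot\tilde g_t$.
4. Set $\hat m_t=m_t/(1-\beta_1^{t+1})$ and $\hat v_t=v_t/(1-\beta_2^{t+1})$. Optionally replace $\hat v_t$ by its block means.
5. Update $x_{t+1}=x_t-\eta\big(\hat m_t/(\sqrt{\hat v_t}+\delta)+\lambda x_t\big)$.

Output $\hat x=x_t$, with $t$ uniform among the indices satisfying $\|g_t\|\le\frac2T\sum_{s<T}\|g_s\|$.

## 6 Theoretical Analysis

### 6.1 Convergence Analysis

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Bounded Variance).** For all $i$ and $x$, $\mathbb E\nabla F_i(x;\xi)=\nabla f_i(x)$ and $\mathbb E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma_l^2$.

**Theorem 1 (Convergence with $b$-bit messages).** *Let Assumptions 1 and 2 hold, and suppose that*

$$
b\ge\log_2\log_2(4NR),\qquad R\ge\frac{16N}{S}\Big\lceil\frac{d\log_2(2NdR)}{b}\Big\rceil.
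$$

*Take any $\beta_1,\beta_2\in[0,1)$ and $0\le\lambda\le1/(4\|x^0\|+4\eta T)$. Then `BitAdamW` is a $b$-bit algorithm with at most $R$ rounds, and*

$$
\mathbb E\|\nabla f(\hat x)\|^2\le\frac{C}{(1-\beta_1)^4}\left[\sqrt{\frac{L\Delta\sigma_l^2}{SKR}}+\Big(\frac{\omega L^2\Delta^2\sigma_l^2}{SKR^2}\Big)^{1/3}+\frac{L\Delta}{R}\Big(1+\frac{\omega\sqrt N}{S}\Big)\right].
$$

**Appendix A** contains the proof. The condition on $R$ pays for the first pass.

To compare with (1), let $\Phi_0=\sqrt{L\Delta\sigma_l^2/(SKR)}+L\Delta/R$ and $\bar q=\max\{1,\sqrt\nu\}$. Since $\Phi/\Phi_0\asymp q_\star/\bar q$,

$$
\Phi=\mathcal O(\Phi_0)\quad\Longleftrightarrow\quad\omega=\mathcal O(\omega_\star),\qquad\omega_\star=\min\Big\{\frac{\bar q^3}{\nu},\ \frac{S\bar q}{\sqrt N}\Big\}.\tag{2}
$$

Within the range of Theorem 1, this gives the following bandwidths.

| Regime | Bits per client per round that give the rate $\Phi_0$ |
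|---|---|
| $S=N$, any noise level | $\mathcal O(d)$ |
| $S=N$, $\sigma_l=0$ | $\mathcal O(d/\sqrt N)$ |
| any $S$, $\nu\ge\max\{1,N/S^2\}$ | $\mathcal O\big(d\max\{1,\sqrt N/S\}/\sqrt\nu\big)$, which decays like $R^{-1/2}$ |

Theorem 1 concerns a different algorithm from FedAdamW. The server schedules the clients and takes the AdamW step, and clients keep state. The guarantee is for the output point. The stabilizer is tuned to equal the clipping level.

### 6.2 Optimality Analysis

**Theorem 2 (Lower bound for all $b$-bit algorithms).** *Suppose that*

$$
N\ge2,\qquad R\ge\frac{N\omega}{S},\qquad d\ge C\Big(1+\frac{L\Delta}{\Phi}\Big)\log(NKR).
$$

*For every randomized $b$-bit algorithm there is an instance satisfying Assumptions 1 and 2, with $f(x^0)-\inf f\le\Delta$, on which*

$$
\mathbb E\|\nabla f(\hat x)\|^2\ge c\min\{L\Delta,\ \Phi\}.
$$

*For memoryless clients, the lower bound is $c\min\{L\Delta,\ \Phi+\sqrt{\omega L\Delta\sigma_l^2/(SKR)}\}$.*

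**Appendix B** contains the proof. Returning $x^0$ achieves $2L\Delta$, so $\min\{L\Delta,\Phi\}$ is the minimax rate wherever both theorems apply. When $\Phi\le L\Delta$, the threshold (2) is therefore sharp. The last term of $\Phi$ says that accuracy $\mathbb E\|\nabla f\|^2\le\varepsilon^2$ needs $SRb\gtrsim d\sqrt N L\Delta/\varepsilon^2$ uplink bits in this range.

Our noiseless hard instances also have bounded gradients. Hence, for $S\ll\sqrt N$, no finite-precision algorithm satisfies (1) with a constant independent of $N$ and of the gradient bound.

A chain that gives each stage its own coordinates forces only about $Nd$ bits in total. We instead hide a new $\Theta(d)$-dimensional *key* at every stage, always in the same coordinates. The remaining coordinates record which keys have been found. Half of the clients hold weak information about the current key, and the other half hold the lock that it opens.

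## 7 Conclusion

We determined, up to constants, the optimal nonconvex federated rate as a function of uplink bandwidth, participation and local computation, under arbitrary heterogeneity. The results are theoretical, and we report no experiments. We do not count downlink traffic, and the conditions on $R$ in the two theorems differ by a logarithm. The lower bound does not cover low dimension or clients that know their losses in closed form.

## Appendix A: Proof of Theorem 1

If $T=0$, then $\Phi\ge cL\Delta$, and $\|\nabla f(x^0)\|^2\le2L\Delta$ proves the claim. Assume $T\ge1$. Then $L\Delta q/R\le\delta^2\le C\Phi$, and $q\ge q_\star$ gives

$$
\frac{\sigma_l^2}{SKq}\le\delta^2,\qquad\frac{\omega\sigma_l^2}{SKq^2}\le\delta^2,\qquad\frac{\omega}{Sq}\le\frac1{\sqrt N}\le2^{-H}.\tag{3}
$$

Let $P_t=\mathrm{diag}\big(1/(\sqrt{\hat v_t}+\delta)\big)$. Clipping gives $\|\hat m_t\|\le\delta$ and $\frac1{2\delta}I\preceq P_t\preceq\frac1\delta I$, so $\|P_t\hat m_t\|\le1$. Since $\eta\lambda\le1$, we get $\|x_t\|\le\|x^0\|+\eta t$. Thus, on every sample path,

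$$
\lambda\|x_t\|\le\tfrac14,\qquad\|x_{t+1}-x_t\|\le2\eta.\tag{4}
$$

The *ideal algorithm* is the version without overflow: the quantizer has unlimited range, and the first sum is decoded exactly. Put $e_t=g_t-\nabla f(x_t)$.

**Lemma 1 (Quantizer).** *A message $\mathcal Q_k(v)$ needs at most $5k+4b$ bits. The ideal quantizer is unbiased, and*

$$
\mathbb E\|\mathcal Q_k(v)\|^2\le\frac{5d}{4k}\|v\|^2+\frac{\delta^2}{16},\qquad\mathbb E\|\mathcal Q_d(v)-v\|^2\le\frac{\|v\|^2}4+\frac{\delta^2}{16}.
$$

*Proof.* The rounded integer vector has $\ell_1$ norm at most $2\sqrt k\|w\|_1/\varrho+k\le3k$. Signs and unary codes therefore take at most $5k$ bits. The index $j$ has at most $3\log_2(4NR)$ possible values, so it takes at most $b+3\le4b$ bits.

The rounding variance is at most $\varrho^2/16\le\|w\|^2/4+\delta^2/16$. Finally, $\mathbb Ew=v$ and $\mathbb E\|w\|^2=(d/k)\|v\|^2$, and $w=v$ when $k=d$. ∎

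**Lemma 2 (Rounds).** *The algorithm uses at most $R$ rounds.*

*Proof.* A cohort in $\mathrm{Diff}$ computes for $2\tau$ rounds and transmits for at most $9\tau$ rounds. A call at level $\ell$ thus takes at most $22q_\ell$ rounds. There are at most $T/2^\ell$ such calls, so all levels together take at most

$$
44qT\sum_{\ell<H}\big(2^{-\ell/2}+2^{-(H-\ell)/2}\big)\le264qT.
$$

There are at most $T/M$ later passes. By (3) and $\sqrt N<2M$, each takes at most

$$
\lceil N/S\rceil\big(\lceil Sq/N\rceil+9\omega\big)\le2q+20N\omega/S\le42qM
$$

rounds. The first pass sends at most $3\log_2(2NdR)$ bits per coordinate. It takes at most $2q+\frac{8N}S\lceil d\log_2(2NdR)/b\rceil\le2q+R/2$ rounds. The total is at most $308qT+R/2\le R$. ∎

**Lemma 3 (Tracking).** *In the ideal algorithm, $\mathbb E\|e_t\|^2\le60\delta^2$ for all $t$.*

*Proof. Passes.* Let $E_i=\mathbb E\|h_i-\nabla f_i(x_t)\|^2$ just after a pass at time $t$. By (3), $\bar g_i$ has variance at most $N\delta^2$. So $E_i\le2N\delta^2$ after the first pass.

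By (4), $\nabla f_i$ moves by at most $2M\delta\le2\sqrt N\delta$ between passes. At a later pass, therefore,

$$
\mathbb E\|\bar g_i-h_i^{\rm old}\|^2\le9N\delta^2+2E_i^{\rm old}.\tag{5}
$$

Lemma 1 gives

$$
E_i\le N\delta^2+\tfrac14\big(9N\delta^2+2E_i^{\rm old}\big)+\tfrac1{16}\delta^2\le\tfrac12E_i^{\rm old}+4N\delta^2.
$$

By induction $E_i\le8N\delta^2$. Given the past, the $N$ errors of a pass are independent and have mean zero. Their average has second moment at most $8\delta^2$.

*Differences.* Condition on the past before a call at level $\ell$. Each true client difference has norm at most $r=2^{\ell+1}\delta$, and the call is unbiased. Sampling one cohort contributes variance at most $r^2/S$. Given the cohort, the uploads are independent, with second moments at most

$$
\frac{5d}{4k}\Big(r^2+\frac{2\sigma_l^2}{K\tau}\Big)+\frac{\delta^2}{16}.
$$

We have $1\le d/k\le\omega/\tau\le1+\omega/q_\ell$, and there are at least $q_\ell/\tau$ cohorts. The variance of the call is therefore at most

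$$
\frac{3\omega}{Sq_\ell}\Big(r^2+\frac{\sigma_l^2}{K\tau}\Big)
\le3\Big(\frac{\omega r^2}{Sq_\ell}+\frac{\sigma_l^2}{SKq_\ell}+\frac{\omega\sigma_l^2}{SKq_\ell^2}\Big)
\le3\delta^2\big(4\cdot2^{-(H-\ell)/2}+2\cdot2^{-\ell/2}\big).
$$

The last step uses (3), with $q_\ell\ge q2^{(3\ell-H)/2}$ for the first term and $q_\ell\ge q2^{\ell/2}$ for the others. These bounds sum to at most $50\delta^2$ over $\ell<H$.

Finally, $e_t$ is the error of one pass plus the errors of at most one call per level. Each has conditional mean zero given its past, so their second moments add. ∎

**Lemma 4 (AdamW descent).** *On every sample path,*

$$
\frac1T\sum_{t<T}\|g_t\|\le\frac{C}{(1-\beta_1)^2}\Big(\delta+\frac1T\sum_{t<T}\|e_t\|\Big).
$$

*Proof.* Let $n_t=\max\{\delta,\|g_t\|\}$. Then

$$
n_t\Big\|\frac{g_t}{n_t}-\frac{g_s}{n_s}\Big\|\le\|g_t-g_s\|+|n_t-n_s|\le2\|g_t-g_s\|,
$$

so $\|g_t\|\,\|\tilde g_t-\tilde g_s\|\le2\delta\|g_t-g_s\|$. Also $\langle g_t,P_t\tilde g_t\rangle\ge\frac12(\|g_t\|-\delta)$.

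The vector $\hat m_t$ is a convex combination of the $\tilde g_s$, $s\le t$, with weights at most $\beta_1^{t-s}$. With (4), this yields

$$
\langle g_t,P_t\hat m_t+\lambda x_t\rangle\ge\tfrac14\|g_t\|-\tfrac\delta2-2\sum_{s<t}\beta_1^{t-s}\|g_t-g_s\|.
$$

Now use smoothness of $f$, (4), and $\|g_t-g_s\|\le\|e_t\|+\|e_s\|+2\delta(t-s)$:

$$
\tfrac14\|g_t\|\le\frac{f(x_t)-f(x_{t+1})}\eta+\tfrac52\delta+2\|e_t\|+2\sum_{s<t}\beta_1^{t-s}\big(\|e_t\|+\|e_s\|+2\delta(t-s)\big).
$$

Average over $t$, sum the geometric series, and note that $\Delta/(\eta T)=\delta$. ∎

**Proof of Theorem 1.** At least half of the indices are eligible for output. For the ideal algorithm, Lemmas 3 and 4 give

$$
\mathbb E\|\nabla f(\hat x)\|^2\le8\,\mathbb E\Big(\frac1T\sum_t\|g_t\|\Big)^2+\frac4T\sum_t\mathbb E\|e_t\|^2\le\frac{C\delta^2}{(1-\beta_1)^4}.
$$

Couple the actual and ideal algorithms so that they agree until the first overflow. We bound its probability in the ideal run, using $\omega,q\le R$.

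- In $\mathrm{Diff}$, $\mathbb E\|w\|^2\le\omega(N+2Sq)\delta^2\le3NR^2\delta^2$.
- In a later pass, $\mathbb E\|w\|^2\le25N\delta^2$ by (5).
- In the first pass, $\mathbb E\|\sum_i z_i\|^2=N^2d\,\mathbb E\|g_0\|^2/\delta^2\le CN^2dT$.

There are at most $NR$ messages. By Markov's inequality and a union bound, an overflow has probability at most $C/R^2$.

On every path, (4) gives $\|\nabla f(\hat x)\|\le\sqrt{2L\Delta}+2T\delta\le4R\delta$. Overflows thus add at most $C\delta^2$ to the expectation. Lemma 2 and $\delta^2\le C\Phi$ complete the proof. ∎

## Appendix B: Proof of Theorem 2

Take $x^0=0$. We draw the instance at random, and we may condition on the algorithm's own randomness.

### B.1 The hard instances

Let $J$ be the number of stages, chosen in B.5. Put $D=\lceil d/2\rceil$ and $m=\lfloor d/(2J)\rfloor$. Our choices will satisfy

$$
J\le CR,\qquad m\ge C'\log(NKR),\tag{6}
$$

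where $C'$ is a sufficiently large absolute constant. In particular, $D\ge\max\{m,J\}$.

Write $X=(x_1,\dots,x_J,y)$ with $x_j\in\mathbb R^m$ and $y\in\mathbb R^D$, and ignore unused coordinates. Let $\rho(z)=z/\sqrt{1+\|z\|^2}$. It takes values in the unit ball, and its first two derivatives are bounded independently of the dimension.

Fix two nondecreasing $C^2$ functions:

- $G$, which equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$;
- $\Psi$, which equals $0$ on $(-\infty,\frac18]$ and satisfies $\Psi'\ge1+8\max G'$ on $[\frac14,\frac12]$.

Draw $\theta_1,\dots,\theta_J$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Given keys $u_1,\dots,u_J\in\mathbb R^D$, set

$$
a_j=\langle\theta_j,\rho(x_j)\rangle,\quad k_j=\langle u_j,\rho(y)\rangle,\quad s_j=G(a_j),\quad p_j=(1-s_j)\prod_{l<j}s_l.
$$

Thus $p_j$ is the probability that $j$ is the first zero among independent Bernoulli$(s_l)$ variables. Define the lock and signal functions

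$$
\begin{aligned}
\mathcal L(X)&=\tfrac18\sum_j\sqrt{1+\|x_j\|^2}+\tfrac18\sqrt{1+\|y\|^2}-\sum_j\Psi(a_j)-\sum_jp_j\,G(k_j)(1+a_j),\\
\mathcal S_v(X)&=-\sum_jp_j\langle v_j,\rho(y)\rangle,\qquad v=(v_1,\dots,v_J).
\end{aligned}
$$

The first $n=\lceil N/2\rceil$ clients are *signal clients*, with losses $\phi_i=\frac Nn\mathcal S_{v_i}$. The others are *lock clients*, with $\phi_i=\frac N{N-n}\mathcal L$ and exact gradients. We use two families. In both, the data of different stages are independent of each other and of the $\theta_j$.

- **Family A (heterogeneity).** The $v_{ij}\sim\mathcal N(0,nI/D)$ are independent, and $u_j=\frac1n\sum_iv_{ij}$. Gradients are exact. Put $\kappa=\sqrt n$.
- **Family B (noise).** Here $v_{ij}=u_j\sim\mathcal N(0,I/D)$. A signal query returns the gradient of $\frac Nn\mathcal S_{u+\varsigma\xi}$, with fresh independent $\xi_j\sim\mathcal N(0,I/D)$. Put $\kappa=1$ and $\varsigma^2=\sigma_l^2J/(L\Delta)$.

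In both families, $u_j\sim\mathcal N(0,I/D)$ and the average loss is $\phi=\mathcal L+\mathcal S_u$.

Call an instance *valid* if $0.9\le\|u_j\|\le2$ and $\|v_{ij}\|\le2\kappa$ for all $i,j$. By chi-square tail bounds and (6), it is invalid with probability at most $CNJe^{-cD}\le\frac18$.

### B.2 Geometry

**Lemma 5 (Regularity).** *There is an absolute $C_0\ge1$ such that, on valid instances, every $\phi_i$ is $C_0\kappa$-smooth and $\phi(0)-\inf\phi\le C_0J$. In Family B the oracle is unbiased, with variance at most $C_0\varsigma^2$.*

*Proof.* Each $p_j$ is multilinear in $s$. Put $A_l=\prod_{i<l}s_i$, and for $l<l'$ put $A_{ll'}=\prod_{i<l',\,i\ne l}s_i$. Direct differentiation gives

$$
\sum_j\Big|\frac{\partial p_j}{\partial s_l}\Big|\le2A_l,\qquad\sum_j\Big|\frac{\partial^2p_j}{\partial s_l\partial s_{l'}}\Big|\le2A_{ll'}.\tag{7}
$$

The probabilities of at least one zero and of at least two zeros are

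$$
\sum_lA_l(1-s_l)\le1,\qquad\sum_{l<l'}A_{ll'}(1-s_l)(1-s_{l'})\le1.\tag{8}
$$

Since $1-G$ is nonnegative and has a bounded second derivative, $(G')^2\le C(1-G)$. Differentiate along a unit direction with blocks $e_l$, using dots. Then

$$
|\dot s_l|\le C\sqrt{1-s_l}\,\|e_l\|,\qquad|\ddot s_l|\le C\|e_l\|^2.
$$

By (7), (8), Cauchy–Schwarz and $A_l,A_{ll'}\le1$,

$$
\sum_j|\dot p_j|\le2\sum_lA_l|\dot s_l|\le C,\qquad
\sum_j|\ddot p_j|\le2\sum_l|\ddot s_l|+4\sum_{l<l'}A_{ll'}|\dot s_l\dot s_{l'}|\le C.
$$

Also $\sum_jp_j\le1$. So if functions $h_j$ have values, gradients and Hessians bounded by $B$, the product rule bounds those of $\sum_jp_jh_j$ by $CB$. This covers $\mathcal S_{v_i}$ and the last sum in $\mathcal L$. The other terms of $\mathcal L$ are block separable, with bounded Hessians.

For the gap, the square-root terms are minimized at $0$, and the remaining terms of $\phi$ total at most $CJ$ in absolute value.

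Unbiasedness follows from linearity of $\mathcal S_v$ in $v$. The variance is at most $4\varsigma^2\sum_j(p_j^2+\|\nabla p_j\|^2/D)\le C\varsigma^2$, because $\|\nabla p_j\|\le C$ and $J\le D$. ∎

**Lemma 6 (Large gradient).** *On a valid instance, $a_J\le\frac14$ implies $\|\nabla\phi(X)\|\ge\frac1{20}$.*

*Proof.* We first prove a claim about one block. Suppose $\|\theta\|\ge0.9$, $\mu\ge1$ and $a=\langle\theta,\rho(z)\rangle\le\frac12$. We claim that

$$
g=\tfrac18\rho(z)-\mu\nabla_z\langle\theta,\rho(z)\rangle\quad\text{satisfies}\quad\|g\|\ge\tfrac1{20}.\tag{9}
$$

Put $r=\|\rho(z)\|$ and $t=\mu\sqrt{1-r^2}$, so that $g=\frac18\rho-t(I-\rho\rho^\top)\theta$.

If $r\le\frac34$, then $\|g\|\ge0.9(\frac7{16})^{3/2}-\frac3{32}>\frac1{20}$.

If $r>\frac34$, the component of $g$ along $\rho$ is $\frac r8-t\frac ar(1-r^2)$. When $a\le0$ or $t\le\frac18$, this is at least $\frac3{32}-\frac7{192}>\frac1{20}$. Otherwise the orthogonal component has norm

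$$
t\sqrt{\|\theta\|^2-a^2/r^2}\ge\tfrac18\sqrt{0.81-\tfrac49}>\tfrac1{20}.
$$

This proves (9).

Now $\phi$ equals the square-root terms minus

$$
U=\sum_j\Psi(a_j)+\sum_jp_j\big[k_j+G(k_j)(1+a_j)\big].
$$

Each bracket has absolute value at most $4$. If some $a_l\in(\frac14,\frac12)$, then (7) gives $\partial U/\partial a_l\ge\Psi'(a_l)-8G'(a_l)\ge1$. So (9) applies to the block $x_l$.

Otherwise every $s_l$ is $0$ or $1$, and every $G'(a_l)$ is zero. Let $j$ be the first index with $a_j\le\frac14$. Then $p_j=1$, and all other $p_l$ vanish.

- If $k_j\ge\frac12$, then $\partial U/\partial a_j\ge G(k_j)=1$, and (9) applies to $x_j$.
- If $k_j<\frac12$, then $\nabla_yU=\mu\nabla_yk_j$ with $\mu=1+G'(k_j)(1+a_j)\ge1$, and (9) applies to $y$. ∎

Set $\alpha^2=L\Delta/(C_0^2\kappa J)$ and rescale:

$$
f_i(X)=\frac{C_0\kappa\alpha^2}{L}\,\phi_i\Big(\frac{LX}{C_0\kappa\alpha}\Big).
$$

Sample losses are rescaled in the same way. By Lemma 5, valid instances satisfy Assumptions 1 and 2 and have gap at most $\Delta$. Gradients are multiplied by $\alpha$. We continue in the unscaled variables.

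### B.3 Information carried by messages

Entropies are in nats. We use the Shannon–Stam inequality (see Dembo, Cover and Thomas 1991). For independent vectors $X_i\in\mathbb R^D$ with densities, finite entropies and finite second moments, and for $\sum_ic_i^2=1$,

$$
h\Big(\sum_ic_iX_i\Big)\ge\sum_ic_i^2\,h(X_i).
$$

In a *protocol*, earlier messages determine the next speaker. That player's message depends only on its own input and on earlier messages. Let $\Pi$ be the transcript, which takes finitely many values. Each event $\{\Pi=\pi\}$ is a product set of inputs. So independent inputs remain independent given $\Pi=\pi$.

**Lemma 7 (Information).** *Let $u,Z_1,\dots,Z_n$ be independent $\mathcal N(0,I_D)$ vectors, and let $W=n^{-1/2}\sum_iZ_i$.*

1. *If player $i$ holds $Z_i$, then $I(W;\Pi)\le H(\Pi)/n$. If at most $t<n$ players speak in every execution, then also $I(W;\Pi)\le\frac D2\ln\frac n{n-t}$.*
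2. *If player $i$ holds $Y_i=\sqrt\gamma\,u+Z_i$, then $I(u;\Pi)\le\gamma H(\Pi)$.*

*Proof.* (1) Apply Shannon–Stam given each transcript and average:

$$
h(W\mid\Pi)\ge\tfrac1n\sum_ih(Z_i\mid\Pi)=\tfrac1nh(Z\mid\Pi).
$$

Since $h(W)=h(Z)/n$, we get $I(W;\Pi)\le I(Z;\Pi)/n\le H(\Pi)/n$.

Given a transcript, silent players still hold independent standard Gaussians. Adding an independent vector cannot reduce entropy. Hence $h(W\mid\Pi)\ge h(W)+\frac D2\ln\frac{n-t}n$.

(2) Let $V=(\sqrt{n\gamma}\,u+W)/\sqrt{1+n\gamma}$, which is a function of $(Y_i)$, and let $r^2=n\gamma/(1+n\gamma)$. Gaussian regression gives $u=rV+\sqrt{1-r^2}\,E$, where $E$ is standard Gaussian and independent of $(Y_i)$. Shannon–Stam, applied given each transcript, yields

$$
I(u;\Pi)\le r^2I(V;\Pi)\le r^2\big(I(u;\Pi)+I(V;\Pi\mid u)\big).
$$

For fixed $u$, the protocol has inputs $Z_i$. So part (1) gives $I(V;\Pi\mid u)=I(W;\Pi\mid u)\le H(\Pi)/n$. Rearrange, using $r^2/(1-r^2)=n\gamma$. ∎

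### B.4 Progress through the stages

Put $\chi=\varsigma^2/(SK)$. For a small absolute constant $c_1$, define

$$
w=\begin{cases}
\lfloor c_1\frac NS\max\{1,d/b\}\rfloor&\text{in Family A},\\[2pt]
\lfloor c_1\max\{\chi,\sqrt{\chi d/b}\}\rfloor&\text{in Family B},\\[2pt]
\lfloor c_1\chi\max\{1,d/b\}\rfloor&\text{in Family B, using memorylessness}.
\end{cases}
$$

**Lemma 8 (Slow progress).** *If (6) holds and $J\ge2R/(w+1)$, then the output has $a_J\le\frac18$ with probability at least $\frac58$.*

*Proof.* **Step 1: a simulated run.** Order the queries within each round client by client. Keep a stage counter $j$, initially $1$.

The *stage-$j$ losses* are obtained by setting $\theta_l=0$ for all $l\ge j$, and by also setting $u_j=0$ inside $\mathcal L$. In these losses $p_l\equiv0$ for $l>j$. So the stage-$j$ lock uses only data of earlier stages. Signal client $i$ uses only that data and $v_{ij}$.

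If a lock client queries a point with $k_j>\frac14$, stage $j$ ends, stage $j+1$ begins, and the same query is examined again. Every other query is answered from the current stage's losses. The simulation stops if stage $J$ ends.

**Step 2: agreement with the real run.** Call the simulation *bad* if a query answered in stage $j$, or an output made in stage $j$, has $a_l>\frac18$ for some $l\ge j$.

The simulation does not use $\theta_l$ before stage $l$ ends. By Hoeffding's inequality and (6), it is bad with probability at most

$$
J(SKR+1)e^{-m/128}\le\tfrac18.
$$

If it is not bad, all its answers equal the real answers. Indeed, $G$ and $G'$ vanish on $(-\infty,\frac14]$, and $\Psi$ and $\Psi'$ vanish on $(-\infty,\frac18]$.

**Step 3: information within one stage.** Suppose stage $j$ begins in round $r$. Condition on the history so far and on all data of earlier stages. Also condition on the noise components $\xi_l$, $l<j$, of future queries. The data of stage $j$ are independent of all this.

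Consider the *frozen continuation*, in which the counter stays at $j$. Let $\Pi$ be its uploads in rounds $r,\dots,r+w-1$, truncated at round $R$. This is a protocol in which only signal clients have private inputs, and $H(\Pi)\le Sbw$. We claim that

$$
I(u_j;\Pi)\le D/1000.\tag{10}
$$

This is immediate if $w=0$, so assume $w\ge1$.

In Family A, Lemma 7(1) bounds the information by $Sbw/n$. When $Sw<n$, it also gives the bound $\frac D2\ln\frac n{n-Sw}$. The first bound proves (10) when $d\ge b$, and the second proves it when $d<b$.

In Family B, each signal query is answered from one copy of $u_j+\varsigma\xi_j$. At most $SKw$ copies are used, and they may be drawn from one i.i.d. stream. By data processing,

$$
I(u_j;\Pi)\le\frac D2\ln\Big(1+\frac{SKw}{\varsigma^2}\Big)\le\frac{Dw}{2\chi}.\tag{11}
$$

Alternatively, give each signal client its own $Kw$ copies in advance. This leaves the law of $(u_j,\Pi)$ unchanged. The deviations of the copies from each client's mean are independent of $u_j$ and of those means, so we may condition on them. Lemma 7(2), with $\gamma=Kw/\varsigma^2$, then gives $I(u_j;\Pi)\le bw^2/\chi$. This bound or (11) proves (10), according to which term defines $w$.

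For memoryless clients, treat each pair of a signal client and a round as a separate player with $K$ copies. Now $\gamma=K/\varsigma^2$, so $I(u_j;\Pi)\le bw/\chi$. Together with (11), this again proves (10).

**Step 4: a stage is rarely fast.** Call stage $j$ *fast* if it ends by round $r+w$. In the frozen continuation, all lock queries through that round are functions of $\Pi$. A fast stage requires the event $\mathcal H$ that one of them has $k_j>\frac14$.

If $u_j$ and $\Pi$ were independent, $\mathcal H$ would have probability at most $SKR\,e^{-D/32}\le e^{-D/64}$. Data processing for relative entropy, with (10) and (6), gives

$$
\Pr(\mathcal H)\le\frac{I(u_j;\Pi)+\ln2}{D/64}\le\frac18.
$$

The expected number of fast stages is thus at most $J/8$. At most $R/(w+1)\le J/2$ completed stages can fail to be fast. By Markov's inequality, all $J$ stages end with probability at most $\frac14$.

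With probability at least $1-\frac14-\frac18$, the simulation is neither finished nor bad. Then it coincides with the real run, and its output has $a_J\le\frac18$. ∎

### B.5 Proof of Theorem 2

Under the conditions of Lemma 8, with probability at least $\frac12$ the instance is valid and the output has $a_J\le\frac18$. By averaging and Lemma 6, some fixed valid instance satisfies

$$
\mathbb E\|\nabla f(\hat x)\|^2\ge\frac{\alpha^2}{800}=\frac{cL\Delta}{\kappa J}.\tag{12}
$$

It remains to choose $J$.

**Case 1: $q_\star=\omega\sqrt N/S$.** Use Family A, where $w+1\ge cN\omega/S$. Take $J=\lceil2R/(w+1)\rceil$. Since $R\ge N\omega/S$,

$$
J\le\frac{CRS}{N\omega}=\frac{CR}{\sqrt N\,q_\star}.
$$

As $\kappa\le\sqrt N$, the bound (12) is at least $cL\Delta q_\star/R$.

**Case 2: $q_\star=\max\{1,\sqrt\nu,(\omega\nu)^{1/3}\}$.** Use Family B with $J=\lceil C_2R/q_\star\rceil$, where $C_2\ge1$. Then $\chi=\nu J/R\ge\nu/q_\star$. Using $\omega\le1+d/b$, we get

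$$
w+1\ge c_2\max\{1,\chi,\sqrt{\omega\chi}\}\ge c_2q_\star,
$$

where $c_2\le1$ does not depend on $C_2$. Choosing $C_2=2/c_2$ ensures $J\ge2R/(w+1)$. The bound (12) is then at least $cL\Delta\min\{1,q_\star/R\}$.

**Memoryless clients.** Put $q'=\sqrt{\omega\nu}$. If $q'\le q_\star$, the cases above suffice. Otherwise repeat Case 2 with $q'$ in place of $q_\star$ and with the third value of $w$. Now $\chi\ge\nu/q'$, so $w+1\ge c\omega\chi\ge cq'$. This gives the lower bound $cL\Delta\min\{1,q'/R\}$, and $L\Delta q'/R=\sqrt{\omega L\Delta\sigma_l^2/(SKR)}$.

In every case $J\le C(1+R/q_\star)$. Since $q_\star\ge1$ and $R/q_\star\le4L\Delta/\Phi$, the hypothesis on $d$ implies (6). ∎
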